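\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{A Gradient Prior Is Worth Its Entropy:\\
Black-Box $\ell_2$ and $\ell_\infty$ Attacks on Concave Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior knowledge about gradients makes black-box adversarial attacks cheaper.
We determine by how much, when the losses are concave, the prior is an
arbitrary symmetric convex set containing their gradients, and the threat
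model is an $\ell_p$ ball with $2\le p\le\infty$ (or any zonoid). Let
$H(\delta)$ be the metric entropy of the prior in the dual norm. The number of
exact loss queries needed to maximize an expected loss to within $\eps$ is
\[
\sup_{\delta\ge\eps}\ (\delta/\eps)^2H(\delta),
\]
up to factors polylogarithmic in the dimension and in $1/\eps$, in both the
query count and the accuracy. Estimating one gradient takes $H(\eps)$ queries
in the same sense. At constant accuracy, a complete attack therefore costs
about as much as one gradient estimate, whatever the prior. The
characterization fails for every $p<2$.
\end{abstract}

\section{Introduction}

A black-box attacker looks for a small perturbation that increases the loss of
a model, and can only query the value of that loss. The usual method is to
estimate the gradient by finite differences, take a step, and
repeat~\cite{zoo,nes}. Ilyas, Engstrom and M\k{a}dry~\cite{iem} argued that
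gradient estimation is the core of this task, and that the way to make it
cheaper is to use priors. They identified two: gradients are similar at
nearby pixels, and they are similar at successive iterates. A bandit algorithm
built on these priors needed several times fewer queries in their experiments.

That work raises three questions. Given a prior, how many queries does the
best attack need? Is there one method that makes full use of every prior? And
does the cost of gradient estimation really determine the cost of an attack?

The last question is sharpest in the $\ell_\infty$ threat model. Suppose that
gradients are constant on each of $n$ tiles. Estimating one gradient takes
about $n$ queries. But even a white-box attacker can need $\Omega(n)$ gradients
to maximize a concave loss to constant accuracy~\cite{ny,bgp}. An attack that
estimates each of these gradients pays the square of the cost of estimation.

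\subsection{Our contributions}

We answer these questions for concave losses and symmetric convex priors, in
the $\ell_p$ threat models with $p\ge2$. We count exact queries and do not
bound computation. Statements in this subsection ignore polylogarithmic
factors in the query count and in the accuracy. Write $H(\delta)$ for the
logarithm of the number of dual-norm balls of radius $\delta$ needed to cover
the prior, and put
\begin{equation}\label{eq:psi}
\Psi(\eps)=\sup_{\delta\ge\eps}\ (\delta/\eps)^2H(\delta).
\end{equation}

\begin{enumerate}
\item We prove that $\Psi(\eps)$ queries are necessary and sufficient to
maximize the expectation of a random loss to within $\eps$
(Theorem~\ref{thm:main}). Both bounds hold for each prior separately.
Table~\ref{tab:examples} gives examples.

\item We show that estimating one gradient takes $H(\eps)$ queries. An attack
on a single loss needs between $H(\eps)$ and
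$\Psi(\eps)\le H(\eps)/\eps^2$ queries (Theorem~\ref{thm:one}). So the
squaring described above can always be avoided.

\item We obtain the upper bound from a bandit algorithm that takes the prior
as input (Theorem~\ref{thm:regret}). Its regret bound needs neither concavity
nor any relation between successive gradients. The main new ingredient is a
covering theorem for convex subsets of $\ell_1$
(Proposition~\ref{prop:cover}).

\item We show that the range of $p$ is sharp. For every $p<2$, a prior of
logarithmic entropy at constant scales can require polynomially many queries
(Theorem~\ref{thm:fail}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Upper bounds on $\Psi$ in dimension $d$, for gradients of dual norm
at most one. They follow from the volume bound, Maurey's sampling bound, and
the entropy of H\"older classes~\cite{kt}. Here $W$ is any orthogonal matrix,
and $f:[0,1]^2\to[-1,1]$ is $\alpha$-H\"older with constant one,
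$0<\alpha\le1$.}
\label{tab:examples}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Prior} & \textbf{Threat model} & $\Psi(\eps)$\\
\midrule
$n$ tiles, or any subspace of dimension $n\le d$ & $\ell_p$, $p\ge2$ & $O(n/\eps^2)$\\
Compressible: $\|Wg\|_1\le\sqrt s$ & $\ell_2$ & $O(s\log(2d)/\eps^2)$\\
Spatially smooth: $g_c=f(\text{pixel }c)/d$ & $\ell_\infty$ & $O_\alpha(\eps^{-2/\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Black-box attacks and the value of a prior}

\subsection{Threat models and priors}

The allowed perturbations form an origin-symmetric convex body
$K\subset\R^d$. Gradients are measured in the dual norm
$\|g\|_*=\max_{x\in K}\ip gx$. The body is a \emph{zonoid} if
$\|g\|_*=\E|\ip gZ|$ for some integrable random vector $Z$. The $\ell_p$ ball
$B_p$ is a zonoid for $2\le p\le\infty$, since the dual space embeds
isometrically in $L_1$.

\begin{definition}
A \emph{prior} is a nonempty, compact, convex, origin-symmetric set
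$\G\subset\R^d$, normalized so that $\|g\|_*\le1$ on $\G$. Its \emph{entropy}
$H(\delta)$ is the natural logarithm of the least number of closed
$\|\cdot\|_*$-balls of radius $\delta$ that cover $\G$. A loss $L:K\to\R$ is
\emph{admissible} if it is continuous and concave, and $\nabla L(x)\in\G$ at
every interior point where the gradient exists.
\end{definition}

Note that $H(\delta)=0$ for $\delta\ge1$, and that $H$ and $\Psi$ are
nonincreasing.

\subsection{Attacks and gradient estimation}

Let $L_1,L_2,\dots$ be independent draws from an unknown distribution over
admissible losses, with finite mean $F(x)=\E L_1(x)$. The randomness may
represent the image, when one perturbation must work for many images, or a
transformation of the input~\cite{eot}. A query is a pair $(i,x)$ with
$x\in K$, and it returns $L_i(x)$ exactly. The attacker knows $K$ and $\G$. It
may be randomized and adaptive, with measurable rules defined on all sequences
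of answers.

\begin{definition}
$Q(\eps)$ is the least worst-case number of queries with which an attacker can
output $\hat x\in K$ satisfying $\max_KF-\E F(\hat x)\le\eps$ for every such
distribution. We write $Q_{\rm one}(\eps)$ for the same quantity when the
distribution is concentrated on a single loss, and $Q_{\rm est}(\eps)$ when
that loss is also linear, $L(x)=\ip gx$.
\end{definition}

The last task is to find, from inner product queries, a direction that
correlates almost optimally with $g$. It is the gradient estimation problem
of~\cite{iem}, with a prior and for a general threat model.

\subsection{The entropy of a prior determines its value}

Throughout, $c$ and $C$ are positive universal constants. In each theorem
$\Lambda=C\log^C(2d/\eps)$ for a suitable $C$. All proofs are in
Appendix~\ref{app:proofs}.

\begin{theorem}[The value of a prior]\label{thm:main}
For every zonoid $K$, every prior $\G$ and every $0<\eps\le1/2$,
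\[
\Psi(\Lambda\eps)/\Lambda\ \le\ Q(\eps)\ \le\ \Lambda\,\Psi(\eps/\Lambda).
\]
The lower bound holds even when all the losses are linear.
\end{theorem}

\begin{theorem}[Attacks and gradient estimation]\label{thm:one}
Under the same assumptions,
\[
H(\Lambda\eps)/\Lambda\le Q_{\rm est}(\eps)\le\Lambda H(\eps/10),
\qquad
Q_{\rm est}(\eps)\le Q_{\rm one}(\eps)\le Q(\eps)
\le\frac{\Lambda}{\eps^2}\,Q_{\rm est}(\eps/\Lambda).
\]
\end{theorem}

These results also bound the worst-case value of a time-dependent prior. The
gradient of a linear loss never changes along the trajectory, which is the
strongest such prior possible. The upper bound allows the gradient to jump
anywhere in $\G$. So for expected losses, perfect correlation in time gains
only the polylogarithmic factors in Theorem~\ref{thm:main}. For a single loss
it gains at most a further factor $\eps^{-2}$.

We do not determine the dependence of $Q_{\rm one}$ on $\eps$ for every prior.
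Our bounds on it match when $\eps$ is constant, or when the supremum
in~\eqref{eq:psi} is attained at the smallest scale. They cannot always match,
since $O(d^2\log(2d)\log(1/\eps))$ queries suffice for a single
loss~\cite{protasov}.

\begin{theorem}[Failure below $p=2$]\label{thm:fail}
Let $1\le p<2$, $K=B_p$ and $\gamma=\frac12(\frac1p-\frac12)$. For all large
$d$ there is a prior with $\Psi(\eps)\le C\eps^{-2}\log d$ for every
$\eps\ge d^{-\gamma}$, and yet $Q_{\rm est}(1/4)\ge c\,d^{2\gamma}/\log d$.
\end{theorem}

\section{An attack for an arbitrary prior}\label{sec:attack}

Fix a zonoid $K$, a prior $\G$ and $0<\eps\le1/2$. We first reduce to the
$\ell_\infty$ threat model. By Talagrand's embedding
theorem~\cite{talagrand}, there is an $m\times d$ matrix $U$ with
$m\le Cd\log(2d)/\eps^2$ and
\begin{equation}\label{eq:U}
(1-\eps)\|g\|_*\le\|Ug\|_1\le\|g\|_*\qquad\text{for all }g\in\R^d.
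\end{equation}
For $K=B_\infty$ one can take $U=I$. The right inequality gives
$U^Tw\in K$ for all $w\in[-1,1]^m$. Set
\[
\kappa=\lceil\log_2(4m/\eps)\rceil,\qquad N=\Psi(\eps),\qquad
N_1=C_1\kappa^7N,
\]
where $C_1$ is a large universal constant. If $N=0$, then by symmetry every
$g\in\G$ has $\|g\|_*\le\eps$, and the point $0$ is already $\eps$-optimal. We
therefore assume $N>0$. In that case
$\log2\le N\le d\eps^{-2}\log(3/\eps)$.

\subsection{Partial descriptions of a gradient}

An accurate description of a gradient takes about $H(\eps)$ bits, and we
cannot afford one in every round. We need shorter descriptions, whose errors
may be large in $\ell_1$ but are of a kind that averages out over many rounds.
To measure these errors, define for a threshold $\tau\ge0$, and for a vector
of thresholds,
\[
\phi_\tau(r)=\sqrt{r^2+\tau^2}-\tau,\qquad
\rho_\tau(r)=\sum_{c=1}^m\phi_{\tau_c}(r_c).
\]
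For $\tau>0$, the identity $\phi_\tau(r)=r^2/(\sqrt{r^2+\tau^2}+\tau)$ gives
\begin{equation}\label{eq:phi}
\tfrac13\min\{r^2/\tau,|r|\}\le\phi_\tau(r)\le\min\{r^2/\tau,|r|\},
\qquad \phi_\tau(r)\ge|r|-\tau .
\end{equation}
The function $\phi_\tau(r)$ is convex in $r$, increases with $|r|$ and
decreases with $\tau$. The ratio $\phi_\tau(r)/r^2$ decreases with $|r|$. In
particular $\phi_\tau(2r)\le4\phi_\tau(r)$, and so by convexity
\begin{equation}\label{eq:triangle}
\rho_\tau(r+r')\le2\rho_\tau(r)+2\rho_\tau(r').
\end{equation}

\begin{proposition}[Descriptions of every length]\label{prop:cover}
Let $V\subset U\G$ be finite and let $k>0$ be real. There are weights
$a\in(0,\infty)^m$ with $\sum_ca_c\le\kappa$, and a partition of $V$ into at
most $e^k$ cells, such that for $\tau=\eps N_1a/k$ any two points in the same
cell satisfy $\rho_\tau(v-v')\le C\kappa^2\eps$.
\end{proposition}

Convexity of the prior is what makes this true. A signed average of $n$
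gradients is again in the prior, so it has a short description. That
description holds only about a $1/n$ share of its information about any one
summand. Yet if the summands are large on mostly different coordinates, a few
independent averages containing a given summand reveal its large coordinates.
Hence those coordinates have a much shorter description. The weights take care
of coordinates on which many summands collide.

We apply the proposition to a finite $\eps$-net $V\subset U\G$ in $\ell_1$
that contains $0$. We use the lengths $k_j=2^{j-1}$ for $j=0,\dots,j_*$, where
$j_*=O(\kappa)$ is the first index with $k_{j_*}\ge N_1$. From now on $a$
denotes the sum of the resulting weight vectors. Put
\[
A=\sum_ca_c=O(\kappa^2),\qquad \tau^j=\eps N_1a/k_j,\qquad
\rho_j=\rho_{\tau^j}.
\]
Let $Y_j$ contain one point from each cell at level $j$. Since $e^{k_0}<2$, we
can take $Y_0=\{0\}$. Larger weights only decrease $\rho$. So
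by~\eqref{eq:triangle} there is $R=O(\kappa^2\eps)$ such that
\begin{equation}\label{eq:nets}
|Y_j|\le e^{k_j}\qquad\text{and}\qquad
\min_{y\in Y_j}\rho_j(u-y)\le R\quad\text{for all }u\in U\G .
\end{equation}

\subsection{Finding a description with queries}

An \emph{inner product oracle} for $g$ is a fixed measurable function that maps
each $v\in\R^d$ to a number within $1/100$ of $\ip gv$. It also gives inner
products with $u=Ug$, because $\ip uz=\ip g{U^Tz}$.
Appendix~\ref{app:upper} implements it with loss queries.

\begin{lemma}\label{lem:sketch}
Let $Y\subset\R^m$ be finite, $\tau\in[0,\infty)^m$ and $R>0$. There is a
randomized procedure making $\lceil200\log(2|Y|/\eps)\rceil$ nonadaptive inner
product queries to $u$, and always returning a point $y\in Y$, with the
following property. If $\min_{y'\in Y}\rho_\tau(u-y')\le R$, then
$\rho_\tau(u-y)\le2R$ with probability at least $1-\eps$.
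\end{lemma}

\subsection{The bandit algorithm}

Algorithm~\ref{alg:est} compares the descriptions at two consecutive levels.
Level $j$ costs about $2^j$ queries and is used with probability $2^{-j}$.

\begin{algorithm}[h]
\caption{Estimating $u=Ug$ with a prior}\label{alg:est}
\begin{algorithmic}[1]
\State Choose $j\in\{1,\dots,j_*\}$ with probability $2^{-j}$. With the
remaining probability, \textbf{return} $0$.
\State For $i=j-1,j$, find $y_i\in Y_i$ by Lemma~\ref{lem:sketch} with
thresholds $\tau^i$.
\State \textbf{if} $\rho_{j-1}(y_j-y_{j-1})>8R$ \textbf{then}
$\Delta_j\gets0$
\State \textbf{else} $\Delta_j\gets y_j-y_{j-1}$, with coordinate $c$ clipped
to $[-\tau_c^{j-1},\tau_c^{j-1}]$
\State \textbf{return} $\hat u=2^j\Delta_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
Algorithm~\ref{alg:est} makes $O(\kappa)$ queries in expectation and $O(N_1)$
in the worst case. For every $g\in\G$,
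\[
\|\E\hat u-Ug\|_1\le b:=C\kappa^3\eps,\qquad
\E\sum_c\hat u_c^2/a_c\le\sigma^2:=C\kappa^{10}\eps^2N .
\]
\end{lemma}

Algorithm~\ref{alg:bandit} uses this estimate in projected gradient ascent.

\begin{algorithm}[h]
\caption{Bandit attack with a prior}\label{alg:bandit}
\begin{algorithmic}[1]
\State $w_1\gets0\in\R^m$, \ $\eta\gets\sqrt{A/(\sigma^2T)}$
\For{$t=1,\dots,T$}
\State Play $x_t=U^Tw_t$, and receive an inner product oracle for some
$g_t\in\G$.
\State Compute $\hat u_t$ by Algorithm~\ref{alg:est}, with fresh randomness.
\State For each $c$, set $w_{t+1,c}\gets w_{t,c}+\eta\hat u_{t,c}/a_c$,
clipped to $[-1,1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret]\label{thm:regret}
In the setting of this section, let $g_t\in\G$ depend arbitrarily on $x_t$ and
on the earlier rounds. Algorithm~\ref{alg:bandit} makes $O(\kappa)$ inner
product queries per round in expectation, and
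\[
\E\max_{x\in K}\frac1T\sum_{t=1}^T\ip{g_t}{x-x_t}
\le C\eps\Big(\kappa^3+\kappa^6\sqrt{\Psi(\eps)/T}\Big).
\]
\end{theorem}

One may take $g_t=\nabla L(x_t)$ for any differentiable loss with gradients in
$\G$. The theorem then says that no fixed perturbation improves much on the
iterates, on average and to first order. Concavity is used only to turn this
into global optimality and to control the finite differences.

\section{Related work}

Attacks based on gradient estimates go back to~\cite{zoo,nes}. Gradient priors
and the bandit formulation are due to Ilyas, Engstrom and
M\k{a}dry~\cite{iem}. Other priors include low frequencies~\cite{lowfreq} and
surrogate models~\cite{prgf}. G\l uch and Urbanke~\cite{gu} prove query lower
bounds in terms of a different entropy, that of a classifier's decision
boundary.

In derivative-free convex optimization, the Euclidean rate $d/\eps^2$ is
attained in~\cite{duchi,shamir}. Lower bounds appear in~\cite{duchi} for random
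losses and in~\cite{zhang,dorn} for a single loss. For losses that are
Lipschitz in $\ell_\infty$ on the cube, the upper bounds collected
in~\cite{dorn} are quadratic in $d$, as are those of~\cite{protasov,lsv}.
Axelrod, Liu and Sidford~\cite{als} obtain a nearly linear bound in the special
case of submodular minimization. Compressed sensing has been used to exploit
sparse or compressible gradients~\cite{wang,zoro}. We know of no earlier
characterization that covers all symmetric convex priors.

For recovering one vector in Euclidean norm, the role of covering numbers is
well established; see, for example,~\cite{jalal}. The bounds on $Q_{\rm est}$
are variants of this principle. The main content of our results is that the
same entropy controls the entire attack.

Several of our tools are borrowed. Sampling one term of a telescoping sum is
the method of Rhee and Glynn~\cite{rg}. Lemma~\ref{lem:sketch} follows stable
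sketches~\cite{indyk}, their cosine estimator~\cite{knw}, and its extension to
infinitely divisible laws~\cite{pw}. Proposition~\ref{prop:cover} combines a
direct-sum argument for information~\cite{bjks} with the coordinatewise median
of CountSketch~\cite{ccf}. Its weights are in the spirit of change-of-density
theorems~\cite{pisier}. The lower bounds use the Gaussian channel argument
of~\cite{price} and the adaptive sensing argument of~\cite{acd}.

\section{Conclusion}

For concave losses in the $\ell_p$ threat models with $p\ge2$, the metric
entropy of a symmetric convex prior determines the query cost of attacking an
expected loss, up to polylogarithmic factors in cost and accuracy. At constant
accuracy this is also the cost of attacking a single loss, and of estimating a
single gradient. Our algorithm searches exponentially large sets. It remains
open which priors admit an efficient version, and how the cost for a single
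loss depends on the accuracy in general.

\begin{thebibliography}{99}\small
\bibitem{acd} E. Arias-Castro, E. Cand\`es, M. Davenport. On the fundamental
limits of adaptive sensing. arXiv:1111.4646.
\bibitem{eot} A. Athalye, L. Engstrom, A. Ilyas, K. Kwok. Synthesizing robust
adversarial examples. ICML, 2018.
\bibitem{als} B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate
discrete and continuous submodular function minimization. SODA, 2020.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An
information statistics approach to data stream and communication complexity.
JCSS, 2004.
\bibitem{bgp} G. Braun, C. Guzm\'an, S. Pokutta. Lower bounds on the oracle
complexity of nonsmooth convex optimization via information theory. IEEE
Trans. Inf. Theory, 2017; corrections, 2024.
\bibitem{zoro} H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized
optimization (ZORO). SIAM J. Optim., 2022.
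\bibitem{ccf} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items
in data streams. ICALP, 2002.
\bibitem{zoo} P.-Y. Chen, H. Zhang, Y. Sharma, J. Yi, C.-J. Hsieh. ZOO: Zeroth
order optimization based black-box attacks to deep neural networks without
training substitute models. AISec, 2017.
\bibitem{prgf} S. Cheng, Y. Dong, T. Pang, H. Su, J. Zhu. Improving black-box
adversarial attacks with a transfer-based prior. NeurIPS, 2019.
\bibitem{dorn} Y. Dorn et al. Lower bounds for gradient-free convex
optimization and convex-concave saddle-point problems. arXiv:2610.00345.
\bibitem{duchi} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates
for zero-order convex optimization. IEEE Trans. Inf. Theory, 2015.
\bibitem{gu} G. G\l uch, R. Urbanke. Query complexity of adversarial attacks.
arXiv:2010.01039.
\bibitem{lowfreq} C. Guo, J. Frank, K. Weinberger. Low frequency adversarial
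perturbation. arXiv:1809.08758.
\bibitem{nes} A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial
attacks with limited queries and information. arXiv:1804.08598.
\bibitem{iem} A. Ilyas, L. Engstrom, A. M\k{a}dry. Prior convictions:
Black-box adversarial attacks with bandits and priors. arXiv:1807.07978.
\bibitem{indyk} P. Indyk. Stable distributions, pseudorandom generators,
embeddings, and data stream computation. J. ACM, 2006.
\bibitem{jalal} A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal
compressed sensing via posterior sampling. ICML, 2021.
\bibitem{knw} D. Kane, J. Nelson, D. Woodruff. On the exact space complexity
of sketching and streaming small norms. SODA, 2010.
\bibitem{kt} A. Kolmogorov, V. Tikhomirov. $\eps$-entropy and $\eps$-capacity
of sets in function spaces. Uspekhi Mat. Nauk, 1959.
\bibitem{lsv} Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization
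with membership oracles. arXiv:1706.07357.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{pw} S. Pettie, D. Wang. Sketching, moment estimation, and the
L\'evy--Khintchine representation theorem. ITCS, 2025.
\bibitem{pisier} G. Pisier. Factorization of operators through $L_{p\infty}$
or $L_{p1}$ and non-commutative generalizations. Math. Ann., 1986.
\bibitem{price} E. Price, D. Woodruff. $(1+\eps)$-approximate sparse recovery.
FOCS, 2011.
\bibitem{protasov} V. Protasov. Algorithms for approximate calculation of the
minimum of a convex function from its values. Math. Notes, 1996.
\bibitem{rg} C.-H. Rhee, P. Glynn. Unbiased estimation with square root
convergence for SDE models. Oper. Res., 2015.
\bibitem{sss} S. Shalev-Shwartz. Online learning and online convex
optimization. Found. Trends Mach. Learn., 2012.
\bibitem{shamir} O. Shamir. An optimal algorithm for bandit and zero-order
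convex optimization with two-point feedback. JMLR, 2017.
\bibitem{talagrand} M. Talagrand. Embedding subspaces of $L_1$ into
$\ell_1^N$. Proc. AMS, 1990.
\bibitem{wang} Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic
zeroth-order optimization in high dimensions. AISTATS, 2018.
\bibitem{zhang} H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds
for randomized algorithms in exact value zeroth-order convex optimization.
arXiv:2607.16558.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The covering theorem}

Fix $\theta,s>0$. Call two vectors \emph{close on} $J\subset[m]$ if they differ
by more than $\theta$ in at most $s$ coordinates of $J$. Call a set
\emph{separated on} $J$ if no two distinct members are close on $J$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\mathcal B\subset\R^m$ be bounded, symmetric and convex, and let $h$ be
the logarithm of its $\ell_1$ covering number at radius $\theta s/20000$. Let
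$D\subset\mathcal B$ be finite and nonempty, with
\[
\sum_c\min\{v_c^2/\theta^2,1\}\le B\qquad\text{for all }v\in D.
\]
Let $n\ge1$ be an integer, and let $t\ge1$ be an odd integer with
$me^{-t/8}\le s/16$. Then there are $J\subset[m]$ and $Y\subset D$ with
\[
m-|J|\le128(n-1)B,\qquad \log|Y|\le8th/n,
\]
such that every point of $D$ is close on $J$ to a point of $Y$.
\end{lemma}

\begin{proof}
For each $J$ with $m-|J|\le128(n-1)B$, consider the largest size of a subset of
$D$ that is separated on $J$. Let $M$ be the minimum of these sizes. A largest
separated subset has the required covering property, so it suffices to prove
$\log M\le8th/n$. We may assume $M\ge2$.

\emph{Choosing the summands.} We define independent random vectors
$v_1,\dots,v_n$ in order. Put
\[
J_i=\Big\{c:\ \sum_{j<i}\E\min\{v_{j,c}^2/\theta^2,1\}\le\tfrac1{128}\Big\}.
\]
These sets are deterministic and decreasing, and $m-|J_i|\le128(i-1)B$. So
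there is a set $P_i\subset D$ of size $M$ that is separated on $J_i$. Let $v_i$
be uniform on $P_i$.

Let $\xi_1,\dots,\xi_n$ be independent random signs, and let
$S=\sum_i\xi_iv_i\in n\mathcal B$. There is a function $\hat S$ of $S$, taking
at most $e^h$ values, whose error $E=\hat S-S$ satisfies
$\|E\|_1\le n\theta s/20000$. Define the observation
\[
O_i=\big(\hat S,\ \xi_i,\ (\xi_j,v_j)_{j>i}\big).
\]
By independence and the chain rule for mutual information,
\begin{equation}\label{eq:chain}
\sum_iI(v_i;O_i)\le
\sum_iI\big(\xi_i,v_i;\hat S\,\big|\,(\xi_j,v_j)_{j>i}\big)\le h .
\end{equation}

\emph{Estimating one summand.} From $O_i$ one can compute
\[
X_i=\xi_i\Big(\hat S-\sum_{j>i}\xi_jv_j\Big)
=v_i+\xi_i\sum_{j<i}\xi_jv_j+\xi_iE .
\]
Let $p_c=\Pr(|E_c|>\theta/4)$ and $\Gamma=\{c:p_c>1/16\}$. Then
\begin{equation}\label{eq:pc}
\sum_cp_c\le ns/5000,\qquad |\Gamma|\le16\sum_cp_c .
\end{equation}
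Draw $t$ copies of $O_i$ that are conditionally independent given $v_i$.
Estimate $v_{i,c}$ by $0$ if $c\in\Gamma$, and otherwise by the median of the
$t$ copies of $X_{i,c}$. Let $Z_i$ count the coordinates of $J_i$ where the
estimate is wrong by more than $\theta/2$. We bound $\sum_i\E Z_i$.

First let $c\in\Gamma$. An error requires $|v_{i,c}|>\theta/2$. The last index
$i$ with $c\in J_i$ contributes at most $1$ to the expected count. By the
definition of $J_i$, the earlier indices together contribute at most $4/128$.
So $\Gamma$ contributes at most $2|\Gamma|\le32\sum_cp_c$.

Now let $c\notin\Gamma$, and put $p_{i,c}=\Pr(|E_c|>\theta/4\mid v_i)$.
Centered functions of different $v_i$ are orthogonal, so Bessel's inequality
gives $\sum_i\operatorname{Var}(p_{i,c})\le p_c$. Since
$\E p_{i,c}\le1/16$, Chebyshev's inequality gives
\[
\sum_i\Pr(p_{i,c}>1/8)\le256p_c .
\]
For $c\in J_i$, truncation at $\theta$ and Chebyshev's inequality also give
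\[
\Pr\Big(\Big|\sum_{j<i}\xi_jv_{j,c}\Big|>\frac\theta4\Big)
\le\sum_{j<i}\Big(\Pr(|v_{j,c}|>\theta)
+\frac{16}{\theta^2}\E\big[v_{j,c}^2\mathbf 1_{|v_{j,c}|\le\theta}\big]\Big)
\le\frac18 ,
\]
and this event is independent of $v_i$. Hence, given a value of $v_i$ with
$p_{i,c}\le1/8$, each copy of $X_{i,c}$ is within $\theta/2$ of $v_{i,c}$ with
probability at least $3/4$. By Hoeffding's inequality, the median then fails
with probability at most $e^{-t/8}$. Using~\eqref{eq:pc},
\[
\sum_i\E Z_i\le288\sum_cp_c+nme^{-t/8}
\le\Big(\frac{288}{5000}+\frac1{16}\Big)ns\le\frac{ns}8 .
\]

\emph{Decoding.} If $Z_i\le s/2$, then $v_i$ is the only point of $P_i$ that is
within $\theta/2$ of the estimate on all but at most $s/2$ coordinates of
$J_i$. Indeed, two such points would be close on $J_i$. By Markov's
inequality, we can therefore recover $v_i$ with an error probability whose
average over $i$ is at most $1/4$.

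The $t$ copies carry at most $tI(v_i;O_i)$ information about $v_i$. Fano's
inequality bounds this from below by $\log M-h_2(f)-f\log(M-1)$, where $f$ is
the error probability and $h_2$ is binary entropy. This expression is convex in
$f$ and decreasing on $[0,1/2]$. Averaging over $i$ and using~\eqref{eq:chain},
\[
\frac{th}n\ge\log M-h_2(1/4)-\tfrac14\log(M-1)\ge\tfrac18\log M .
\]
For the last step, note that $h_2(1/4)<0.57$. This is less than
$\frac78\log2$, which covers $M=2$, and less than $\frac58\log3$, which covers
$M\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
By~\eqref{eq:U} and~\eqref{eq:psi}, every coordinate projection of $U\G$ lies
in the unit $\ell_1$ ball and has $\ell_1$ entropy at most $N\eps^2/\delta^2$
at every radius $\delta\ge\eps$. Put $C_0=128\cdot40000$.

\medskip\noindent
\emph{Claim. Take any set of $m'\ge1$ coordinates, and let $\phi=\phi_\tau$
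with the scalar threshold $\tau=\eps N_1/(km')$. There are a subset $J$ of at
least $m'/2$ of these coordinates, and a partition of $V$ into at most
$e^{k/\kappa}$ cells, such that
$\sum_{c\in J}\phi(v_c-v_c')\le C_0\kappa\eps$ within each cell.}
\medskip

The proposition follows from the claim. Apply it to all the coordinates, set
$a_c=1/m'$ on $J$, and repeat on the remaining coordinates. There are at most
$\kappa$ stages, and each adds at most $1$ to $\sum_ca_c$. Then take the common
refinement of the partitions.

To prove the claim, we maintain a set $J$, a partition of $V$, and a number $r$
such that $\sum_{c\in J}\phi(v_c-v'_c)\le r$ within each cell. Initially $J$
contains all $m'$ coordinates, there is one cell, and $r=2$. While
$r>C_0\kappa\eps$, we halve $r$ by the following step. This happens at most
$\kappa$ times.

Choose a representative of each cell. Let $D$ be the set of differences between
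points of $V$ and their representatives, restricted to $J$. It lies in the
projection $\mathcal B$ of $2U\G$ onto $J$. For each
$\theta\in\{2^{-1},\dots,2^{-\kappa}\}$, apply Lemma~\ref{lem:thin} with
\[
B=\frac r{\phi(\theta)},\qquad
s=s_\theta=\frac r{128\kappa\phi(\theta)},\qquad
n=\Big\lceil\frac{m'}{256\kappa^2B}\Big\rceil .
\]
This value of $B$ is valid because
$\min\{x^2/\theta^2,1\}\le\phi(x)/\phi(\theta)$, by the monotonicity of
$\phi(x)$ and of $\phi(x)/x^2$. Since $\phi(\theta)\le\theta$, we have
$\theta s/40000\ge r/(C_0\kappa)\ge\eps$. So we can take $t=O(\kappa)$, and the
entropy bound gives
\[
h\le N\eps^2\Big(\frac{C_0\kappa\phi(\theta)}{\theta r}\Big)^2 .
\]
The resulting set $Y_\theta$ therefore satisfies
\[
\log|Y_\theta|\le\frac{8th}n
\le\frac{C\kappa^5N\eps^2}{rm'}\cdot\frac{\phi(\theta)}{\theta^2}
\le\frac{C\kappa^4N\eps}{\tau m'}
=\frac{C\kappa^4Nk}{N_1}\le\frac k{\kappa^3},
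\]
provided that $C_1$ is large enough. Here we used
$\phi(\theta)\le\theta^2/\tau$ and $r\ge\kappa\eps$. Each application of the
lemma removes at most $128(n-1)B\le m'/(2\kappa^2)$ coordinates.

Remove all these coordinates from $J$. Label each $v\in V$, for each $\theta$,
by a point of $Y_\theta$ close to its difference vector. Refine the partition
according to these labels.

If $v$ and $v'$ lie in the same new cell, then for each $\theta$ at most
$2s_\theta$ remaining coordinates have $|v_c-v'_c|>2\theta$. Every such
difference is either at most $2^{1-\kappa}$ or lies in one of the intervals
$(2\theta,4\theta]$. Hence
\[
\sum_{c\in J}\phi(v_c-v'_c)
\le m2^{1-\kappa}+\sum_\theta2s_\theta\,\phi(4\theta)
\le\frac\eps2+32\sum_\theta s_\theta\,\phi(\theta)
=\frac\eps2+\frac r4\le\frac r2 .
\]
This completes the step. In total the lemma is applied at most $\kappa^2$
times. So at most $m'/2$ coordinates are removed, and the logarithm of the
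number of cells is at most $k/\kappa$.
\end{proof}

\subsection{The estimator and its regret}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $T_c$ be the time at which a Brownian motion with drift $\tau_c$ first
reaches the level $1/R$. Its Laplace transform is
\[
\E e^{-\lambda T_c}=\exp\Big(-\big(\sqrt{\tau_c^2+2\lambda}-\tau_c\big)/R\Big).
\]
Let $z$ have independent coordinates, where $z_c$ is $\sqrt{T_c}$ times an
independent standard Gaussian. Then $\E\cos\ip zr=e^{-\rho_\tau(r)/R}$ for
every $r\in\R^m$.

Query $\ip uz$ for $\lceil200\log(2|Y|/\eps)\rceil$ independent copies of $z$.
Return the point $y\in Y$ with the largest empirical average of
$\cos\ip z{u-y}$, computed from the answers. By Hoeffding's inequality and a
union bound, with probability at least $1-\eps$ all the exact averages are
within $0.1$ of their means. Oracle errors change them by at most $0.01$. On
this event the returned point satisfies
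$e^{-\rho_\tau(u-y)/R}\ge e^{-1}-0.22>e^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Level $j$ uses $O(2^j+\kappa)$ queries, which gives both query bounds.

For the analysis, generate all of $y_0=0,y_1,\dots,y_{j_*}$ before choosing the
level. Then $\E\hat u=\E\sum_j\Delta_j$. By~\eqref{eq:nets} and
Lemma~\ref{lem:sketch}, with probability at least $1-j_*\eps$ we have
$\rho_j(u-y_j)\le2R$ for all $j$.

Suppose this event occurs. Since $\rho_{j-1}\le\rho_j$,
inequality~\eqref{eq:triangle} gives $\rho_{j-1}(y_j-y_{j-1})\le8R$. By the
last inequality in~\eqref{eq:phi}, clipping changes $y_j-y_{j-1}$ by at most
$8R$ in $\ell_1$. The same inequality gives
$\|u-y_{j_*}\|_1\le2R+\eps A$, because $\tau^{j_*}\le\eps a$. Telescoping,
\[
\Big\|u-\sum_j\Delta_j\Big\|_1\le8Rj_*+2R+\eps A=O(\kappa^3\eps).
\]
Outside this event the left side is at most $1+2j_*$, which adds
$O(\kappa^2\eps)$ to its expectation. This proves the bias bound.

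Whatever the outcome, \eqref{eq:phi} and the test in the algorithm give
$\sum_c\Delta_{j,c}^2/\tau_c^{j-1}\le24R$. Therefore
\[
\E\sum_c\frac{\hat u_c^2}{a_c}
\le\sum_{j=1}^{j_*}2^j\cdot24R\cdot\frac{\eps N_1}{k_{j-1}}
=96j_*R\eps N_1=O(\kappa^{10}\eps^2N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Write $|v|_a^2=\sum_cv_c^2/a_c$. Clipping does not increase the distance from a
coordinate of the iterate to any point of $[-1,1]$. Expanding
$\sum_ca_c(w_{t+1,c}-w_c)^2$ and summing over $t$ therefore gives, for every
$w\in[-1,1]^m$,
\[
\sum_t\ip{\hat u_t}{w-w_t}\le\frac A{2\eta}+\frac\eta2\sum_t|\hat u_t|_a^2 .
\]
The right side has expectation at most $\sigma\sqrt{AT}$.

Let $\bar u_t$ be the mean of $\hat u_t$ given everything that precedes the
call to Algorithm~\ref{alg:est} in round $t$. Then
$\E\ip{\bar u_t-\hat u_t}{w_t}=0$. By Cauchy--Schwarz and the orthogonality of
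martingale differences,
\[
\E\max_w\sum_t\ip{\bar u_t-\hat u_t}w
\le\sqrt A\ \E\Big|\sum_t(\bar u_t-\hat u_t)\Big|_a\le\sigma\sqrt{AT}.
\]
Also $\ip{Ug_t-\bar u_t}{w-w_t}\le2b$. Finally, \eqref{eq:U} gives
$\max_{x\in K}\sum_t\ip{g_t}x\le\max_w\sum_t\ip{Ug_t}w+\eps T$. The expected
average regret is thus at most $2\sigma\sqrt{A/T}+2b+\eps$. Substitute the
bounds on $\sigma$, $A$ and $b$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Run Algorithm~\ref{alg:bandit} for $T=\lceil\kappa^6N\rceil$ rounds. In round
$t$, draw $\zeta_t$ uniformly from $K/2$, and put
\[
\tilde x_t=(1-\eps)x_t+\eps\zeta_t,\qquad g_t=\nabla L_t(\tilde x_t).
\]
This gradient exists almost surely. Output the average $\hat x$ of the points
$\tilde x_t$. Suppose for now that we have inner product oracles for the $g_t$.
The loss $L_t$ is independent of $\tilde x_t$. So for a maximizer $x^*$ of $F$,
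concavity and Theorem~\ref{thm:regret} give
\[
F(x^*)-\E F(\hat x)\le\E\frac1T\sum_t\ip{g_t}{x^*-\tilde x_t}
\le\E\frac1T\sum_t\ip{g_t}{x^*-x_t}+2\eps=O(\kappa^3\eps).
\]

\emph{Implementing the oracle.} Let $\|\cdot\|_K$ be the norm with unit ball
$K$. Admissible losses are $1$-Lipschitz in this norm. For a direction $v$ and
a step $s>0$ with $\|sv\|_K\le\eps/2$, put
$D(x)=(L_t(x+sv)-L_t(x))/s$. Both points $\tilde x_t\pm sv$ lie in $K$, and
concavity gives
\[
D(\tilde x_t)\le\ip{g_t}v\le D(\tilde x_t-sv).
\]
Since $|D|\le\|v\|_K$, the expected difference of the outer terms, over
$\zeta_t$, is at most $2\|v\|_K$ times the total variation distance between
$\eps\zeta_t$ and $\eps\zeta_t-sv$. This bound does not depend on $L_t$ or
$x_t$, and it tends to zero with $s$.

So for any $\beta>0$ we can choose $s=s(v)$ such that $D(\tilde x_t)$ is within
$1/100$ of $\ip{g_t}v$ with probability at least $1-\beta$. Computing it takes
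two loss queries. Define an oracle that returns $D(\tilde x_t)$ when it is this
accurate, and $\ip{g_t}v$ otherwise. The query directions in round $t$ are
independent of $\zeta_t$. Hence, for small enough $\beta$, the run with finite
differences agrees with the run with this oracle except with probability
$\eps$.

\emph{Counting queries.} The query counts of the rounds are independent. Each
is $O(N_1)$, and their sum has mean $O(\kappa T)=O(N_1)$. By a Chernoff bound,
the sum exceeds $C\kappa N_1$ with probability at most $\eps$. In that case we
stop and output $0$.

The two exceptional events add at most $4\eps$ to the expected error. We have
shown that
\[
Q(C\kappa^3\eps)\le C\kappa^8\Psi(\eps).
\]
Since $\kappa=O(\log(2d/\eps))$, applying this at accuracy $\eps/\Lambda$
proves the upper bound.\qed

\subsection{The lower bound in Theorem~\ref{thm:main}}\label{app:lower}

Suppose that an attack with $q$ queries has expected error at most $\eps$ on
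all distributions over linear admissible losses. Let $g_1,\dots,g_n\in\G$ be
unknown vectors with mean $\bar g$, and allow queries of the form
$\ip{g_i}x$. We use the attack to estimate $\bar g$, and then show that this is
hard. Keep $U$ and $\kappa$ as in Section~\ref{sec:attack}.

\paragraph{Step 1: from attack to estimation.}
We claim that $O(\kappa^2q)$ queries suffice to find $h$ such that
$\|h-\bar g\|_*=O(\kappa^2\eps)$ with probability at least $199/200$.

For any known $h\in\G$, we can run the attack on the losses
$\ip{(g_i-h)/2}x$, with $i$ uniform. It returns $x\in K$ whose gap
$\|\bar g-h\|_*-\ip{\bar g-h}x$ is nonnegative and has mean at most $2\eps$. We
will make at most $r=O(\kappa^2)$ such calls. By Markov's inequality, with
probability at least $199/200$ all the gaps are at most $\eps'=400r\eps$.

Let $\|g\|'=\|Ug\|_{1+1/\kappa}$. Then $\|g\|_*/4\le\|g\|'\le\|g\|_*$, and half
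the square of this norm is $(1/\kappa)$-strongly convex with respect to it. We
use the standard bound for follow-the-regularized-leader~\cite{sss}. With an
$\alpha$-strongly convex nonnegative regularizer and $G$-Lipschitz linear
payoffs, the regret over $J$ rounds is $O(G\sqrt{DJ/\alpha})$ against every
point where the regularizer is at most a given number $D$.

Suppose we know $h_0\in\G$ with $\|h_0-\bar g\|_*\le R$. Run that method on
$\G$ with the regularizer $\frac12(\|h-h_0\|')^2$. In round $t$ its payoff is
$h\mapsto\ip h{x_t}$, where $x_t$ is the output of the attack at the current
iterate $h_t$. For a suitable $J=O(\kappa)$,
\[
\Big\|\bar g-\frac1J\sum_th_t\Big\|_*
\le\frac1J\sum_t\ip{\bar g-h_t}{x_t}+\eps'\le\frac R4+\eps' .
\]
This halves $R$ as long as $R\ge4\eps'$. Starting from $h_0=0$ and $R=1$, at
most $\kappa$ such phases prove the claim.

\paragraph{Step 2: a hard distribution.}
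Fix $\delta$ with $H(\delta)>0$, and an integer $1\le n\le\eps^{-2}$. Let
$P\subset\G$ be a largest set with pairwise distances at least $\delta/8$. It
is also a $\delta$-cover. Moreover $\G$ contains a segment $[-g,g]$ with
$\|g\|_*>\delta$. Hence $|P|\ge\max\{16,e^{H(\delta)}\}$.

By John's theorem, the span of $\G$ has a Euclidean structure whose unit ball
$\mathcal E$ satisfies $\mathcal E\subset\G\subset\sqrt d\,\mathcal E$. Choose,
all independently, $v_i$ uniform on $P$ and $z_i$ Gaussian on this span with
covariance $\nu^2I$, where $\nu^2=\eps^2/(200nd)$. Put $g_i=(v_i+z_i)/2$.

With probability at least $199/200$, every $z_i$ lies in $\eps\mathcal E$. In
that case $g_i\in\G$ and $\|z_i\|_*\le\eps$. Let $\bar v$ be the mean of the
$v_i$. By Step 1, the estimate $\hat v=2h$ satisfies
\begin{equation}\label{eq:success}
\Pr\big(\|\hat v-\bar v\|_*\le C_2\kappa^2\eps\big)\ge0.99
\end{equation}
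for a universal constant $C_2\ge1$.

Let $\Pi$ be the transcript, including the estimator's random seed. We may
orthonormalize the queries made to each $g_i$, discarding those whose answers
are already determined. Given $v=(v_1,\dots,v_n)$ and the past, twice the next
answer is then Gaussian with variance $\nu^2$. Its mean depends only on the
queried $v_i$, and has absolute value at most $\sqrt d$. This has two
consequences.

First, the likelihood factors over $i$, so the $v_i$ remain independent given
$\Pi$. Second, each answer carries at most
$\frac12\log(1+d/\nu^2)=O(\kappa)$ information about $v$. Thus
\begin{equation}\label{eq:info}
\sum_iI(v_i;\Pi)\le I(v;\Pi)\le C\kappa^3q .
\end{equation}

\paragraph{Step 3: the mean remains uncertain.}
Suppose that $I(v;\Pi)\le\frac n4\log|P|$. Let $v'$ be a conditionally
independent copy of $v$ given $\Pi$, and put $e_i=v_i-v'_i$. Fano's inequality
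gives
\[
\Pr(e_i=0)\le\frac{I(v_i;\Pi)+\log2}{\log|P|}.
\]
So the expected number of nonzero $e_i$ is at least $n/2$. With probability at
least $1/3$, at least $n/4$ of them are nonzero.

Given $\Pi$, the $e_i$ are independent and symmetric. Multiplying them by
independent random signs $\xi_i$ therefore preserves their joint law. Fix the
$e_i$, and let $X=\|\sum_i\xi_ie_i\|_*$. Write $\|g\|_*=\E_Z|\ip gZ|$, and put
$\mu=\E_Z(\sum_i\ip{e_i}Z^2)^{1/2}$. The inequalities of Khintchine and
Minkowski give
\[
\E X\ge\mu/\sqrt2,\qquad \E X^2\le\mu^2,\qquad
\mu\ge\Big(\sum_i\|e_i\|_*^2\Big)^{1/2}.
\]
By the Paley--Zygmund inequality, $X\ge\mu/(2\sqrt2)$ with probability at least
$1/8$. When at least $n/4$ of the $e_i$ are nonzero, $\mu\ge\delta\sqrt n/16$.
Consequently
\[
\Pr\Big(\|\bar v-\bar v'\|_*\ge\frac\delta{46\sqrt n}\Big)\ge\frac1{24}.
\]
But \eqref{eq:success} holds for $v'$ as well as for $v$. So
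$\|\bar v-\bar v'\|_*\le2C_2\kappa^2\eps$ with probability at least $0.98$.
This is a contradiction whenever $\sqrt n\le\delta/(100C_2\kappa^2\eps)$.

For every such $n$, \eqref{eq:info} therefore gives
\begin{equation}\label{eq:lower}
q\ge c\,nH(\delta)/\kappa^3 .
\end{equation}
The condition $n\le\eps^{-2}$ is automatic, because $\delta<1$. Taking the
largest $n$ yields $q\ge c\kappa^{-7}(\delta/\eps)^2H(\delta)$ for all
$\delta\ge100C_2\kappa^2\eps$. This proves the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

For $n=1$, Appendix~\ref{app:lower} runs the attack only on single linear
losses. So \eqref{eq:lower} gives the lower bound on $Q_{\rm est}$.

For the upper bound, take an $\eps$-cover of $\G$ with $e^{H(\eps)}$ centers.
Apply Lemma~\ref{lem:sketch} to their images under $U$, with $\tau=0$ and
$R=\eps$. The loss is linear, so each query can be scaled to lie in $K$. With
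probability at least $1-\eps$ we find a center $h$ with $\|g-h\|_*\le4\eps$. A
maximizer of $\ip hx$ over $K$ then has expected error at most $10\eps$. This
uses $O(H(\eps)+\log(2/\eps))$ queries. If $H(\eps)=0$ no queries are needed,
and otherwise $H(\eps)\ge\log2$. Rescaling $\eps$ proves the upper bound.

The inequalities $Q_{\rm est}\le Q_{\rm one}\le Q$ hold by definition. Since
$H$ vanishes on $[1,\infty)$, we have $\Psi(\eps)\le H(\eps)/\eps^2$. The last
inequality of the theorem now follows from the upper bound in
Theorem~\ref{thm:main} and the lower bound on $Q_{\rm est}$, after increasing
the constant in $\Lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:fail}}

Let $p'>2$ be the dual exponent, let $r=d^{-\gamma}$, and take
$\G=(B_1+rB_{p'})/2$. By Maurey's sampling argument, every point of $B_1$ is
within Euclidean distance $\delta$ of an average of $\lceil\delta^{-2}\rceil$
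signed basis vectors. Hence $H(\delta)\le C\delta^{-2}\log d$ for
$\delta\ge r$. This gives the bound on $\Psi$.

Let $g=(\xi e_i+\nu z)/2$, where $e_i$ is a uniformly random basis vector,
$\xi$ is a random sign, $z$ is standard Gaussian, and
$\nu=r/(2d^{1/p'}\sqrt{\log d})$. With probability at least $1-2/d$ we have
$\|\nu z\|_{p'}\le r$. In that case $g\in\G$, and the output $\hat x$ has error
at least $(1-\xi\hat x_i)/2-r$.

Consider an attack with $q\le d$ queries. We may assume that they are
orthonormal vectors $u_1,\dots,u_q$. Let $P_{\xi,i}$ be the law of the
transcript given $\xi$ and $i$, and let $P_0$ be its law when $g=\nu z/2$. By
the chain rule,
\[
\mathrm{KL}(P_0\,\|\,P_{\xi,i})=\frac1{2\nu^2}\,\E_{P_0}\sum_tu_{t,i}^2 .
\]
The average of this over $i$ is $q/(2d\nu^2)$. Under $P_0$, the mean of
$\xi\hat x_i$ over $\xi$ is zero. Pinsker's inequality therefore gives
$\E[\xi\hat x_i]\le\sqrt{q/(d\nu^2)}$. An expected error of at most $1/4$ on
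every $g\in\G$ thus requires
\[
\frac14\ge\frac12-\frac12\sqrt{\frac q{d\nu^2}}-r-\frac2d .
\]
For large $d$ this forces $q\ge d\nu^2/5=d^{2\gamma}/(20\log d)$.\qed

\end{document}
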